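# Minimax exponents for testing and estimating the latency in mixture cure models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two questions about the latency, the survival function of the uncured, are studied: whether it depends on the covariates, and how accurately it can be estimated. The probability of not being cured, the latency density and the censoring density are Hölder in $d$ covariates, with unrelated orders $\alpha,\beta,\gamma>0$. The uncured fraction has order $\pi$, which may tend to zero as long as $n\pi\to\infty$. Under sufficient follow-up and a strong density condition on the covariates, the minimax exponent is found for testing when $\beta>d/4$, and for estimation for every $\beta$. The bounds agree up to constants if $d\le2$ or $\alpha,\gamma\le1$, and up to an arbitrarily small power of $n$ in general. In both problems, the classical rate for $n\pi$ complete observations is attainable exactly when $n^{-(\alpha+\gamma)/d}$ is of no larger order than that rate.

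## 1 Introduction

A mixture cure model (Boag 1949) describes a population in which some subjects never experience the event. It separates two effects of a covariate: on the chance of cure, and on the survival of the uncured, or *latency*. Since censoring hides the cure status, it is not evident how well the second effect can be told apart from the first.

Nonparametric estimators were derived from that of Beran (1981) by Xu and Peng (2014) and López-Cheda et al. (2017a). For one covariate and twice differentiable functions, López-Cheda, Jácome and Cao (2017b) showed that the kernel latency estimator is asymptotically normal with rate $n^{-2/5}$. Their paper raises three questions.

First, its data analysis compares latency curves across ages by eye. Covariate tests were later given for the cure rate (López-Cheda et al. 2020), but we know of no theory that says which effects on the latency can be detected. Second, its simulations leave out the covariate values at which almost everybody is cured. Third, the estimator smooths the whole observed distribution, so the cure probability and the censoring are assumed to be as smooth as the latency. The methods of Patilea and Van Keilegom (2020) and Musta and Patilea (2026) also start from such smoothing.

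The third point affects the first. Suppose two groups share a latency, and the group with more uncured subjects is also less censored. Pooling them overrepresents late failures. Local averaging can therefore create a latency effect where there is none.

This paper treats the three questions together. It gives a test and an estimator that smooth neither the cure probability nor the censoring distribution, and lower bounds with the same exponents. The starting point is identity (2) below, which is linear in the latency and involves no inverse censoring weights.

Several ideas come from problems without censoring. The classical rates are those of Stone (1982) for estimation, and of Ingster and Suslina (2003) and Guerre and Lavergne (2002) for testing. Neykov et al. (2021) study the related problem of testing conditional independence. Close pairs of covariates, and lower bounds from correlated nuisance functions, appear in Robins et al. (2008, 2009) and Shen et al. (2020). Kennedy et al. (2024) found a transition of the present type for treatment effects; see also Hou and Li (2026) and Liu and Neykov (2026). The two-scale contrasts used here were introduced for variance estimation by Dobriban et al. (2026) and Aronow and Lopatto (2026). The strategy of matching finitely many moments under a rough design is taken from the latter paper.

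Section 2 defines the procedures and states the results. Section 3 specifies the bandwidths. Section 4 discusses the univariate case and the scope of the results. The Appendix contains the proofs.

## 2 Main results

### 2.1 Notation and nonparametric estimators

Let $X\in[0,1]^d$ have density $m$ and support $D$. The event time $Y$ is infinite for cured subjects and is independent of the censoring time $C$ given $X$. We observe $n$ independent copies of $(X,T,\delta)$, where $T=Y\wedge C$ and $\delta=1\{Y\le C\}$. With $p(x)=P(Y<\infty|X=x)$, the model is
$$S(t|x)=P(Y>t|X=x)=1-p(x)+p(x)S_0(t|x).\tag{1}$$
Write $F_0=1-S_0$. Let $G$ and $H$ be the conditional distribution functions of $C$ and $T$, let $\bar G=1-G$ and $\bar H=1-H$, and let $H^1(t|x)=P(T\le t,\delta=1|X=x)$.

Time is scaled so that the uncured fail by time 1. The norm of $L^2[0,1]$, also for vector functions, is $\|\cdot\|$. The Hölder norm of order $\upsilon$ in $x$, based on $\lceil\upsilon\rceil-1$ derivatives and including the supremum norm, is $\|\cdot\|_\upsilon$. The null hypothesis and the distance from it are
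$$H_0:\ S_0(\cdot|x)\text{ does not depend on }x,\qquad \Delta^2=\inf_F\int\|F_0(\cdot|x)-F\|^2m(x)\,dx .$$

Put $N(t)=\delta1\{T\le t\}$. For a candidate $\Theta(t|x)$ for $F_0$, put
$$A(t;\Theta)=(1+N(t))\,\Theta(T\wedge t|X).$$
Let $K_x(t)=\int_0^t\bar G(u|x)\,dF_0(u|x)$ and $\kappa_x(t)=K_x(t)/K_x(1)$. Lemma 6 shows that
$$E[N(t)|X=x]=p(x)K_x(t),\qquad E[A(t;F_0)|X=x]=K_x(t).\tag{2}$$

**Cells.** Take three disjoint subsamples with independent Poisson$(n/4)$ sizes. If the data run out or the first subsample is empty, the output is arbitrary. This has exponentially small probability and is ignored below.

Let $q=\lceil\max(\alpha,\beta,\gamma)\rceil-1$. Let $L$ be the dimension of the space of polynomials of degree at most $q$, and let $k=L+2$. Fix $\lambda\in(0,1]$. Let $\ell$ and $\epsilon$ be the largest powers of $1/2$ with $\ell\le n^{-1/d}$ and $\epsilon\le\ell\lambda^{1/d}$. A *cell* is a dyadic cube $B$ of side $\ell$, with centre $x_B$. It is *active* in a subsample if:

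- it contains exactly $k$ subjects, numbered $1,\dots,k$ in sample order;
- $X_1$ and $X_2$ lie in one dyadic cube of side $\epsilon$;
- after $B$ is rescaled to the unit cube, the Vandermonde determinant of $X_3,\dots,X_k$ has modulus at least $c_0$, a small constant fixed in Lemma 5.

In an active cell there is a unit vector $w$, unique up to sign, with $w_1=-w_2$ and such that $w\cdot f:=\sum_iw_if(X_i)$ vanishes for all polynomials $f$ of degree at most $q$. Define
$$\psi_B(t;\Theta)=\sum_iw_i^2N_i(t)\prod_{l\ne i}A_l(1;\Theta)+\sum_{i\ne j}w_iw_jN_i(1)A_j(t;\Theta)\prod_{l\ne i,j}A_l(1;\Theta),\tag{3}$$
and put $\psi_B=0$ in the other cells. By (2), the mean of $\psi_B(t;F_0)$ given the covariates is
$$(w\cdot p)\,(w\cdot\kappa(t))\prod_lK_{X_l}(1),$$
which contains the product of two small contrasts.

**The estimator.** A *window* is a dyadic cube $Q$ of side $h\ge\ell$. Let $Q^*$ be its union with the windows that touch it. Let $\varphi_Q$ be the vector of Lagrange polynomials of degree $q$ for a fixed unisolvent set of nodes, rescaled to $Q$.

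The *candidates* are the functions $\Theta(t|x)=\varphi_Q(x)^\top\mathbf F(t)$, where $\mathbf F$ is a vector of distribution functions on $[0,1]$ and $\Theta\ge-1/(4M^2)$ for $x\in Q^*$. Here $M$ is the constant of Section 2.2. Note that $\Theta(1|x)=1$. Put
$$\hat\Psi_Q(\Theta)=\frac1{n\pi\lambda h^d}\sum_{B\subset Q^*}\varphi_Q(x_B)\psi_B(\cdot;\Theta).$$

Using the first subsample, let $\hat\Theta_Q$ minimize $\|\hat\Psi_Q(\Theta)\|$, up to $1/n$, over the countably many candidates whose components are rational step functions. For $x\in Q$, let $\hat F_{0,h}(\cdot|x)$ be the $L^2$ projection of $\hat\Theta_Q(\cdot|x)$ onto the distribution functions on $[0,1]$. Then $\hat S_{0,h}=1-\hat F_{0,h}$ is a proper survival function.

**The test.** Let $\tilde F$ be $\hat F_{0,h_0}$ evaluated at the first covariate value of the first subsample, where $h_0$ is the small constant of Lemma 7. With superscripts denoting subsamples, the test statistic is
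$$U=h^d\sum_Q\big\langle\hat\Psi^{(2)}_Q(\tilde F),\hat\Psi^{(3)}_Q(\tilde F)\big\rangle .$$

### 2.2 Theoretical results

Fix $\alpha,\beta,\gamma>0$ and $M>1$. For $\pi\in(0,1]$, let $\mathcal P$ be the class of models satisfying the following assumptions. The functions $p$, $F_0$ and $G$ are defined for all $x\in[0,1]^d$.

- **(A1)** $m\le M$, and $P(|X-x|\le u)\ge u^d/M$ for $x\in D$ and $0<u\le1$.
- **(A2)** $\pi/M\le p\le1-1/M$ and $\|p\|_\alpha\le M\pi$.
- **(A3)** $F_0(1|x)=1$, and $F_0$ has a density with $\|f_0(t|\cdot)\|_\beta\le M$ for $t\in[0,1]$.
- **(A4)** $\bar G(1|x)\ge1/M$, and $G$ has a density on $[0,1]$ with $\|g(t|\cdot)\|_\gamma\le M$.

Assumption (A1) is the strong density condition. It holds for densities bounded above and below on the cube. No smoothness is required of $m$, or of the densities as functions of time.

Throughout, $n\pi$ exceeds a sufficiently large constant. This constant and those in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,\alpha,\beta,\gamma,M$, and on $\eta$ and $\zeta$ where these appear. Define
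$$s=\alpha+\gamma,\qquad a=(\alpha\wedge1)+(\gamma\wedge1),\qquad \rho_E=\frac{\beta}{2\beta+d},\qquad\rho_T=\frac{2\beta}{4\beta+d},$$
$$r_a(\rho)=\max\Big\{(n\pi)^{-\rho},\ \big(\pi n^{1+s/a}\big)^{-\rho a/(a+\rho d)}\Big\}.\tag{4}$$
Let $r_s(\rho)$ be (4) with $s$ in place of $a$.

**Theorem 1.** *Under (A1)–(A4), with the bandwidths (5) for $\rho=\rho_E$,*
$$\sup_{x\in D}E\|\hat S_{0,h}(\cdot|x)-S_0(\cdot|x)\|^2\lesssim r_a(\rho_E)^2 .$$

**Theorem 2.** *Let $\beta>d/4$ and $0<\eta\le1/4$, and use the bandwidths (5) for $\rho=\rho_T$. There are constants $c_1,c_2$ such that, for every model in $\mathcal P$, the event $U>c_1r_a(\rho_T)^2$ has*

*a) probability at most $\eta$ under $H_0$;*

*b) probability at least $1-\eta$ if $\Delta\ge c_2r_a(\rho_T)$.*

Let $\mathcal R_T$ be the infimum of the separations $\Delta$ at which some test has both error probabilities at most $\eta$, uniformly over $\mathcal P$. Let
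$$\mathcal R_E^2=\inf_{\hat S}\sup_{\mathcal P}E\int\|\hat S(\cdot|x)-S_0(\cdot|x)\|^2m(x)\,dx.$$

**Theorem 3.** *Let $M$ be large enough, depending on $d,\alpha,\beta,\gamma$. Let $(\mathcal R,\rho)$ be either $(\mathcal R_E,\rho_E)$, or $(\mathcal R_T,\rho_T)$ with $\beta>d/4$. Then*

*a) $\mathcal R\gtrsim r_s(\rho)$, even if $X$ is known to be uniform on the cube;*

*b) $\mathcal R\gtrsim n^{-\zeta}r_a(\rho)$ for every $\zeta>0$.*

**Corollary 4.** *Under the conditions of Theorem 3, $\mathcal R\asymp r_a(\rho)$ if $\alpha,\gamma\le1$ or if $d\le2$. For all $\alpha,\gamma,d$, along any sequence with $n\pi\to\infty$,*
$$\mathcal R\asymp(n\pi)^{-\rho}\quad\text{if and only if}\quad n^{-(\alpha+\gamma)/d}=O\big((n\pi)^{-\rho}\big).$$

## 3 Bandwidth selection

The two tuning parameters have separate roles. The bandwidth $h$ controls the approximation of the latency. The fraction $\lambda$ controls the bias
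$$b=n^{-s/d}\lambda^{a/d}$$
caused by the cure probability and the censoring, and leaves an effective number $n\pi\lambda$ of events. The bias involves $n$ and not $n\pi$, because cured subjects also serve as neighbours.

With $r=r_a(\rho)$, take
$$\lambda=\min\{1,(n^{s/d}r)^{d/a}\},\qquad h=\text{the largest power of }1/2\text{ not exceeding }r^{1/\beta}.\tag{5}$$

The second term of (4) is a weighted geometric mean of $(n\pi)^{-\rho}$ and $n^{-s/d}$, with weights $a/(a+\rho d)$ and $\rho d/(a+\rho d)$. There are thus two regimes. In the *classical regime*, $n^{-s/d}\le(n\pi)^{-\rho}$ and $\lambda=1$. In the opposite, *rough regime*, $b=r$ and $s<\rho d$. In both,
$$n\pi\lambda=r^{-1/\rho},\qquad b\le r,\qquad h^\beta\asymp r.\tag{6}$$

For the values of $\rho$ in the theorems, $\rho<\min(1/2,\beta/d)$. Hence $h\to0$ and $\ell/h\to0$ as $n\pi\to\infty$, and $n\pi\lambda h^d\gtrsim1$. In the rough regime, $s<\beta$. These facts remain true if $a$ is replaced by $s$ throughout.

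## 4 The univariate case and scope of the results

Let $d=1$ and $\beta=2$, as in López-Cheda et al. (2017b), and let $n\pi=n^\upsilon$ with $0<\upsilon\le1$. The exact orders are as follows.

| Problem | Classical rate | Attainable exactly when | Rate otherwise |
|---|---|---|---|
| Testing | $n^{-4\upsilon/9}$ | $s\ge4\upsilon/9$ | $n^{-4s(1+\upsilon)/(9s+4)}$ |
| Estimation | $n^{-2\upsilon/5}$ | $s\ge2\upsilon/5$ | $n^{-2s(1+\upsilon)/(5s+2)}$ |

Thus less than half a derivative, shared between the cure probability and the censoring, is enough. The requirement weakens as events become rarer.

The level of the test does not rest on sufficient follow-up. If $F_0(1|x)<1$, the data up to time 1 follow model (1) with $p(x)F_0(1|x)$ and $F_0(t|x)/F_0(1|x)$ in place of $p$ and $F_0$. This truncation preserves $H_0$. So Theorem 2a holds whenever the truncated model satisfies (A1)–(A4).

The results have three limitations. Testing with $\beta\le d/4$ is not covered. In the rough regime with $\max(\alpha,\gamma)>1$, which requires $d\ge3$, the factor $n^{-\zeta}$ is not removed, and the designs used for Theorem 3b have holes in their support. Finally, the procedures use $\alpha,\beta,\gamma,M$ and $\pi$, and are designed to establish rates. Their finite-sample performance has not been studied.

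## Appendix

Put $e_h=0$ under $H_0$ and $e_h=h^\beta$ otherwise. Let $\Psi_Q=E\hat\Psi_Q$, and let $\mathbf F^*$ be the vector of the functions $F_0(\cdot|x)$ at the nodes of $Q$. By Taylor's formula,
$$\sup_{t,\ x\in Q^*}|\varphi_Q(x)^\top\mathbf F^*(t)-F_0(t|x)|\lesssim e_h.\tag{7}$$

**Proof of Theorem 1.** We use Lemmas 7 and 8 below. Let $Q$ meet $D$, and let $h$ and $\ell/h$ be at most $h_0$. For small $h_0$, (7) shows that all sufficiently close rational step approximations of $\mathbf F^*$ give candidates. The definition of $\hat\Theta_Q$ and (11) then imply
$$\|\Psi_Q(\hat\Theta_Q)\|\lesssim b+e_h+n^{-1}+\sup_\Theta\|\hat\Psi_Q(\Theta)-\Psi_Q(\Theta)\|.$$
Apply (12), (7) and Lemma 8. Since the final projection does not increase the error,
$$E\sup_{x\in Q}\|\hat F_{0,h}(\cdot|x)-F_0(\cdot|x)\|^2\lesssim b^2+e_h^2+\frac1{n\pi\lambda h^d}.\tag{8}$$
For $\rho=\rho_E$, (6) makes each term $O(r^2)$. ∎

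Call a cell *heavy* if $P(X\in B)\ge\ell^d/(2\cdot3^dM)$.

**Lemma 5.** *Every cell is active with probability $O(\lambda)$. For small $c_0$, every heavy cell is active with probability $\gtrsim\lambda$. If $Q$ meets $D$, the heavy cells in $Q^*$ have total volume at least $h^d/(2M^2)$. In an active cell, for $0<\upsilon\le q+1$,*
$$|w\cdot f|\lesssim\|f\|_\upsilon\,\ell^\upsilon\lambda^{(\upsilon\wedge1)/d}.\tag{9}$$

**Proof of Lemma 5.** The expected number of pairs in a cell that share a cube of side $\epsilon$ is $O(n^2\ell^d\epsilon^d)=O(\lambda)$.

A heavy cell contains exactly $k$ subjects with probability bounded below. Given this event, their rescaled covariates are independent with a bounded density. By the Cauchy–Schwarz inequality, the first two share a cube of side $\epsilon$ with probability at least $(\epsilon/\ell)^d$. The Vandermonde determinant is a nonzero polynomial in the other covariates. For small $c_0$, its modulus is therefore at least $c_0$ with probability at least $1/2$.

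If $Q$ meets $D$, then $Q^*$ has mass at least $h^d/M$, of which the cells that are not heavy carry at most $h^d/(2M)$. The volume bound follows from $m\le M$.

Finally, Cramer's rule gives $|w_i|\lesssim\epsilon/\ell$ for $i\ge3$. Subtracting from $f$ its Taylor polynomial at $X_1$ gives $|w\cdot f|\lesssim\|f\|_\upsilon(\epsilon^\upsilon+\epsilon\ell^{\upsilon-1})$, which implies (9). ∎

For a function $V$ of time, define
$$\mathcal L_xV(t)=\bar H(t|x)V(t)+\int_0^tV\,d(H+H^1)(\cdot|x),$$
$$\mathcal D_xV(t)=\mathcal L_xV(t)-\kappa_x(t)\int_0^1V\,d(H+H^1)(\cdot|x).$$

**Lemma 6.** *We have $E[A(t;\Theta)|X=x]=\mathcal L_x\Theta(\cdot|x)(t)$ and $\mathcal L_xF_0(\cdot|x)=K_x$, so (2) holds. Moreover, $\|\mathcal D_xV\|\asymp\|V\|$ for all $V\in L^2[0,1]$.*

**Proof of Lemma 6.** Omit $x$. The first formula follows by separating $T>t$ from $T\le t$. Now $\bar H=S\bar G$ and $dH^1=-\bar G\,dS=p\,dK$. For absolutely continuous $V$, this gives
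$$(\mathcal LV)'=\bar G(SV'-VS')=\bar GS^2(V/S)'.\tag{10}$$
For $V=F_0$, this equals $\bar Gf_0(S+pF_0)=K'$.

The operator $\mathcal D$ is bounded because the densities are bounded. For the reverse inequality, it suffices to consider smooth $V$ with $V(0)=V(1)=0$, since these are dense in $L^2$. Put $z=\mathcal LV(1)/K(1)$. Then $\mathcal DV=\mathcal L(V-zF_0)$, and this function vanishes at 0 and 1. The function $W=1/(\bar GS^2)$ is bounded and has a bounded derivative. By (10),
$$\frac{V(t)-zF_0(t)}{S(t)}=W(t)\mathcal DV(t)-\int_0^tW'(u)\,\mathcal DV(u)\,du .$$
At $t=1$ this gives $|z|\lesssim\|\mathcal DV\|$. The same identity then gives $\|V\|\lesssim\|\mathcal DV\|$. ∎

**Lemma 7.** *There is a dyadic constant $h_0>0$ such that, if $h\le h_0$ and $\ell/h\le h_0$, every candidate $\Theta=\varphi_Q^\top\mathbf F$ satisfies*
$$\|\Psi_Q(\Theta)\|\lesssim\|\mathbf F-\mathbf F^*\|+b+e_h.\tag{11}$$
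*If $Q$ meets $D$, then also*
$$\|\mathbf F-\mathbf F^*\|\lesssim\|\Psi_Q(\Theta)\|+b+e_h.\tag{12}$$

**Proof of Lemma 7.** Put $\mathbf V=\mathbf F-\mathbf F^*$ and $\omega=h^{\min(\alpha,\beta,\gamma,1)}+\ell/h$. For $x\in Q^*$, let
$$V_x=\Theta(\cdot|x)-F_0(\cdot|x)=\varphi_Q(x)^\top\mathbf V+O(e_h),$$
$$\mu_x=\mathcal L_x\Theta(\cdot|x),\qquad\tilde p(x)=\frac{p(x)K_x(1)}{\mu_x(1)},\qquad\tilde\kappa_x=\frac{\mu_x}{\mu_x(1)}.$$
Since $\bar H(1|x)\ge M^{-2}$, the constraint on candidates gives $\mu_x(1)\ge1/(2M^2)$. Thus $\mu_x(1)\asymp1$ and $\tilde p\asymp\pi$. By Lemma 6 and $V_x(1)=0$,
$$\tilde\kappa_x-\kappa_x=\mathcal D_xV_x/\mu_x(1),\qquad|\tilde p(x)-p(x)|\lesssim\pi\|V_x\|.\tag{13}$$

Each product in (3) uses each subject once. With $\Omega=\prod_i\mu_{X_i}(1)$, the mean of $\psi_B$ in an active cell, given the covariates, is therefore
$$\Omega\Big[(w\cdot\tilde p)(w\cdot\tilde\kappa)-\sum_iw_i^2\,\tilde p(X_i)(\tilde\kappa_{X_i}-\kappa_{X_i})\Big].\tag{14}$$
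Write the first product as
$$(w\cdot p)(w\cdot\kappa)+\big(w\cdot(\tilde p-p)\big)(w\cdot\tilde\kappa)+(w\cdot p)\big(w\cdot(\tilde\kappa-\kappa)\big).$$

The function $x\mapsto\kappa_x(t)$ has a bounded Hölder norm of order $\beta\wedge\gamma$, and of order $\gamma$ under $H_0$. By (9), the first summand is $O(\pi b)$ if $H_0$ holds or $\gamma\le\beta$. Otherwise it is $O(\pi\ell^\beta)=O(\pi e_h)$.

Both $p/\pi$ and $\tilde\kappa(t)$ vary by $O(\omega)$ over a cell, uniformly in $t$, and $\sum w_i=0$. By (13), the other two summands have $L^2$ norm $O(\pi\omega\|\mathbf V\|+\pi e_h)$.

Fix $x_Q\in Q$. By (A2)–(A4), $\mathcal D_x-\mathcal D_{x_Q}$ has operator norm $O(\omega)$ for $x\in Q^*$. Also $\varphi_Q(X_i)=\varphi_Q(x_B)+O(\omega)$. Insert (13) in the last sum of (14), take expectations and sum over cells. In $L^2$, the result is
$$\Psi_Q(\Theta)=-\Gamma\,\mathcal D_{x_Q}\mathbf V+O(\omega\|\mathbf V\|+b+e_h),\qquad\Gamma=\frac{\ell^d}{h^d}\sum_{B\subset Q^*}v_B\,\varphi_Q(x_B)\varphi_Q(x_B)^\top .$$
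By Lemma 5, the scalars $v_B$ are nonnegative and bounded, and are bounded below on heavy cells. This proves (11).

By compactness, there is $c>0$ such that, for every unit vector $z$, the set $\{x\in Q^*:|z^\top\varphi_Q(x)|\le c\}$ has volume at most $h^d/(4M^2)$. If $Q$ meets $D$ and $\ell/h$ is small, Lemma 5 thus shows that $|z^\top\varphi_Q(x_B)|\ge c/2$ on heavy cells of total volume $\gtrsim h^d$. So the eigenvalues of $\Gamma$ are bounded below. By Lemma 6, (12) follows once $\omega$ is small enough. ∎

**Lemma 8.** *We have $E\sup_\Theta\|\hat\Psi_Q(\Theta)-\Psi_Q(\Theta)\|^2\lesssim(n\pi\lambda h^d)^{-1}$.*

**Proof of Lemma 8.** Fix $t$ and a coordinate of $\varphi_Q$. Then $\varphi_Q(x_B)\psi_B(t;\Theta)$ is a sum of boundedly many terms
$$\int Z_B\,1\{y\le\mathbf T_B\}\,d(F_{i_1}\otimes\dots\otimes F_{i_{k-1}})(y),$$
where the $F_i$ are components of $\mathbf F$. The pairs $(Z_B,\mathbf T_B)\in\mathbb R\times\mathbb R^{k-1}$ do not depend on $\Theta$ and are independent across cells. Moreover, $Z_B$ is bounded, and vanishes unless $B$ is active and contains an event. Hence $EZ_B^2\lesssim\pi\lambda$.

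Orthants form a Vapnik–Chervonenkis class. The maximal inequality for independent summands (Pollard 1990, Section 7) therefore gives
$$E\sup_y\Big|\sum_B\big(Z_B1\{y\le\mathbf T_B\}-EZ_B1\{y\le\mathbf T_B\}\big)\Big|^2\lesssim\sum_BEZ_B^2\lesssim nh^d\pi\lambda .$$
Normalize and integrate over $t$. ∎

**Proof of Theorem 2.** Condition on the first subsample. The function $\tilde F$ is a candidate in every window, and $U$ has conditional mean
$$\Lambda=h^d\sum_Q\|\Psi_Q(\tilde F)\|^2.$$
Put $v=(n\pi\lambda h^d)^{-1}$. By (6), $v\asymp r^2h^{-d/2}$. By Lemma 8, the inner product for $Q$ has variance $O(v\|\Psi_Q(\tilde F)\|^2+v^2)$. It is independent of all but boundedly many of the other inner products. Thus
$$\operatorname{Var}(U|\tilde F)\lesssim h^dv\Lambda+h^dv^2\lesssim r^2\Lambda+r^4.\tag{15}$$

Under $H_0$, apply (8) to the boundedly many windows of side $h_0$ that meet $D$. It gives $E\|\tilde F-F_0\|^2\lesssim b^2+(n\pi\lambda)^{-1}\lesssim r^2$. By (11), $E\Lambda\lesssim r^2$, and then $E|U|\lesssim r^2$ by (15). Markov's inequality proves a).

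For every model in $\mathcal P$ and every value of $\tilde F$, (7) and (12) give
$$\Delta^2\le\int\|F_0(\cdot|x)-\tilde F\|^2m(x)\,dx\lesssim\Lambda+r^2.$$
If $\Delta\ge c_2r$, then $\Lambda/r^2$ can be made as large as required by the choice of $c_2$. Chebyshev's inequality and (15) prove b). ∎

**Proof of Theorem 3.** For a), define $r,\lambda,h$ with $s$ in place of $a$. For b), use (5).

*Step 1. A submodel with four outcomes.* Let an uncured subject fail uniformly on the first or the last third of $[0,1]$, with odds $1:\theta(x)$. Let $C$ be uniform on $(1,2]$ with probability $\bar g(x)$, and uniform on the middle third of $[0,1]$ otherwise. The outcomes are an early event, censoring before 1, a late event, and censoring after 1. With $z=p/(1+\theta)$, their probabilities are
$$\big(z,\ (1-z)(1-\bar g),\ \theta z\bar g,\ (1-z-\theta z)\bar g\big).\tag{16}$$
Given the outcome, $T$ has a fixed distribution and may be discarded. For $\theta,\theta'$ near 1, the distance between the corresponding latencies is of order $|\theta-\theta'|$.

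In every construction below, the four probabilities have orders $\pi,1,\pi,1$. A perturbation with entries $O(\pi)$ thus has squared $\chi^2$ norm $O(\pi)$.

*Step 2. Reduction to two information bounds.* Let $\phi_Q$ be a rescaling to $Q$ of a fixed smooth function with values in $[0,1]$. It equals 1 on the concentric cube of side $h/2$ and vanishes outside that of side $3h/4$. Give the windows independent uniform signs $\sigma_Q$.

Under the null, $\theta\equiv1$. Under the alternative, $\theta$ is determined by the signs. It satisfies $|\theta-1|\asymp\vartheta$ on a fixed subset of each window that has volume $\asymp h^d$ and on which $m\asymp1$. On this subset, $\theta-1$ changes sign with $\sigma_Q$. Hence $\Delta\gtrsim\vartheta$ with probability tending to one. The other parameters may be drawn from priors.

Possibly after conditioning on the covariates, the data will consist of blocks that are independent given the signs. A block $c$ in $Q$ has law $L_c^{\sigma_Q}$ under the alternative and $L_c^0$ under the null. Put $\bar L_c=(L_c^++L_c^-)/2$ and
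$$\mathcal I_Q=\sum_{c\subset Q}\chi^2(L_c^+,\bar L_c),\qquad\mathcal I'=\sum_c\chi^2(\bar L_c,L_c^0).$$
We shall verify that
$$E\mathcal I_Q^2\lesssim(n\pi\lambda h^d\vartheta^2)^2,\qquad E\mathcal I'\lesssim n\pi\lambda\vartheta^4.\tag{17}$$
These bounds imply $\mathcal R\gtrsim\vartheta$ when $\vartheta/r$ is small enough, as we now show.

Consider estimation. By Pinsker's inequality, changing one sign changes the law of the data by at most $2(E\mathcal I_Q)^{1/2}$ in total variation. By (6) and (17), this is $O(\vartheta/r)$. The two-point bound in each window gives a Bayes risk $\gtrsim h^d\vartheta^2$ there. Summing over windows, as in Assouad's lemma, gives $\mathcal R_E\gtrsim\vartheta$.

For testing, write $v_c=\chi^2(L_c^+,\bar L_c)\le1$. The likelihood ratio of the sign mixture in $Q$ with respect to $\bigotimes_c\bar L_c$ has second moment
$$\tfrac12\prod_c(1+v_c)+\tfrac12\prod_c(1-v_c)\le\cosh\mathcal I_Q\le e^{\mathcal I_Q^2/2}.$$
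By Pinsker's inequality and the triangle inequality, the total variation distance between the mixed alternative and the null is at most
$$\Big(\sum_QE\mathcal I_Q^2\Big)^{1/2}+(E\mathcal I')^{1/2}\lesssim(\vartheta/r)^2\big(1+h^{\beta-d/4}\big).$$
This is small, so the two error probabilities cannot both be at most $1/4$.

*Step 3. The classical regime.* Take $X$ uniform, $p=\pi/2$, $\bar g=1/2$ and $\theta=1+\vartheta\sum_Q\sigma_Q\phi_Q$. Condition on the covariates and let each subject be a block. By Taylor's formula, its two divergences are $O(\pi\vartheta^2)$ and $O(\pi\vartheta^4)$. Since $\lambda=1$ and $nh^d\gtrsim1$, (17) holds. This proves both parts in the classical regime.

From now on we are in the rough regime, so $\alpha,\gamma<\beta$. Put $\varpi=\pi/4$.

*Step 4. Part a).* In this step let $\epsilon=c_3r^{1/s}$, with $c_3$ small, so that $n\epsilon^d=c_3^d\lambda$. Take $\vartheta\le\epsilon^s$.

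Let $\mathsf b_j$, $j\in\mathbb Z^d$, be the tensor cardinal B-splines centred at $\epsilon j$, with mesh $\epsilon$ and a fixed degree exceeding $\beta+2$. Let $\tilde{\mathsf b}_j$ be a smooth cutoff at the same scale, equal to 1 on the support of $\mathsf b_j$. Keep only those $j$ with $\phi_Q(\epsilon j)>0$ for some $Q$. Their cutoffs are supported in $Q$, since $\epsilon/h\to0$.

Take independent pairs of signs $(\xi_j,\xi_j')$ with uniform marginals and $E\xi_j\xi'_j=\tau_j/\epsilon^s$. Here $\tau_j=\tau_Q\phi_Q(\epsilon j)$, with $\tau_Q=\sigma_Q\vartheta$ under the alternative and $\tau_Q=0$ under the null. Put
$$u=\epsilon^\alpha\sum_j\xi_j\mathsf b_j,\qquad v=\epsilon^\gamma\sum_j\xi'_j\tilde{\mathsf b}_j,\qquad\tau=\sum_j\tau_j\mathsf b_j .$$
Then $Eu=Ev=0$ and $E(uv)=\tau$ at each $x$. Let $X$ be uniform, and in (16) set
$$z=\varpi(1+u),\qquad\bar g=\frac12\Big(1+v+\frac{\varpi\tau}{1-\varpi}\Big),\qquad\theta=\Big(1+\frac{\tau}{1-\varpi}\Big)^{-1}.$$
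Derivatives of a spline are bounded by the difference quotients of its coefficients, so $\|\tau\|_\beta\lesssim1$. Also $\|u\|_\alpha+\|v\|_\gamma\lesssim1$. The model thus lies in $\mathcal P$ for large $M$.

Direct calculation gives
$$Ez=\varpi,\qquad E(1-z)\bar g=(1-\varpi)/2,\qquad E\theta z\bar g=\varpi/2.$$
Hence the law of a single subject does not depend on $\tau$.

Condition on the covariates, and join two subjects if they lie in the support of the same $\tilde{\mathsf b}_j$. The blocks are the connected components. Consider a block of $i$ subjects, and its likelihood ratio with respect to $u=v=\tau=0$, as a function of $\tau_Q\in[-\vartheta,\vartheta]$. This ratio is at least $2^{-i}$.

A derivative in $\tau_Q$ acts either on some $\tau(X_l)$ in (16), or on one of $O(i)$ prior weights $(1+\tau_j\xi_j\xi_j'/\epsilon^s)/4$. In the second case it produces a mixed divided difference in $(\epsilon^\alpha\xi_j,\epsilon^\gamma\xi'_j)$, which is an average of mixed derivatives. Thus every term in the first two derivatives contains a factor (16) differentiated in $u$ or $\tau$. Such a factor has entries $O(\pi)$. The other factors, divided by the reference probabilities, are bounded.

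By Taylor's formula, the two divergences of the block are at most $c_4^i\pi\vartheta^2$ and $c_4^i\pi\vartheta^4$, where $c_4$ does not depend on $c_3$. Both vanish if $i=1$.

Counting spanning trees, the expected number of connected sets of $i$ subjects in $Q$ is at most
$$\frac{n^i}{i!}\,i^{i-2}h^d\,\big(O(\epsilon^d)\big)^{i-1}.$$
Let $Z_Q$ be the sum of $c_4^i$ over the blocks in $Q$ of size $i\ge2$. Disjoint sets of subjects have independent covariates. For small $c_3$, geometric summation therefore gives
$$EZ_Q\lesssim n\lambda h^d,\qquad EZ_Q^2\lesssim(n\lambda h^d)^2+n\lambda h^d\lesssim(n\lambda h^d)^2.$$
This proves (17), and hence a).

*Step 5. Part b).* We may assume $\zeta<1/2$. Take
$$\vartheta=rn^{-\zeta},\qquad\ell_1\asymp n^{-1/d-\zeta/(2s)},\qquad2^{-J}\asymp\lambda^{1/d},\qquad I=\lceil12s/(d\zeta)\rceil,$$
with $\ell_1$ dyadic and $J$ an integer, $1\le J\lesssim\log n$. Since $r=b$,
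$$\vartheta\,\ell_1^{-s}J^I2^{Ja}\lesssim J^In^{-\zeta/2}\to0.\tag{18}$$

Divide the concentric cube of side $h/2$ in each window into cubes of side $\ell_1$. The concentric cubes of side $\ell_1/2$ are called *sites*, and their union is $D$. Use local coordinates in which a small cube is $[-1,1]^d$ and its site is $\mathcal K=[-1/2,1/2]^d$.

A *state* is a triple $y=(\mu,f,g)$, where $\mu$ is measurable on $\mathcal K$ with $|\mu-1|\le1/10$, and $\|f\|_\alpha,\|g\|_\gamma\le1$ on $[-1,1]^d$. Put $u=\ell_1^\alpha f$, $v=\ell_1^\gamma g$ and
$$\mathsf q(u,v,\theta)=\Big(\varpi(1+u),\ \frac{1-v}2,\ l,\ \frac{1+v}2-l\Big),\qquad l=\frac{\theta\varpi(1+u)(1+v)}2 .$$
After normalization, this is (16) with $z=\varpi(1+u)/\{1+\varpi(1+u)\}$ and $\bar g=(1+v)/2$.

At each site, observe a Poisson process on $\mathcal K\times\{1,2,3,4\}$ with intensity $\lambda_1\mu\,\mathsf q(u,v,\theta)$. Here $\lambda_1$ is $4n$ divided by the number of sites, so $\lambda_1\asymp n^{-d\zeta/(2s)}$. Except with exponentially small probability there are at least $n$ points in all, and $n$ of them chosen at random form a sample from the normalized intensity. It therefore suffices to treat this experiment.

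Take $\theta=(1+\sum_Q\tau_Q\phi_Q)^{-1}$, with $\tau_Q$ as in Step 4. Extend $u$ and $v$ from the sites by smooth cutoffs inside the small cubes. The design density has order one on $D$, and $D$ fills a fixed fraction of every ball of radius at most 1 centred in it. Every choice of states thus gives a model in $\mathcal P$ for large $M$.

Draw the states independently across sites, from the priors $\Pi_{\tau_Q}$ of Lemma 9 below. The sites are the blocks.

We need a bound for mixed Poisson processes. Suppose two of them have random intensities $\Phi\nu$ and $\Phi'\nu$, where $\nu$ has mass at most 1 and $1/2\le\Phi,\Phi'\le2$. Put $D_i=E\Phi^{\otimes i}-E\Phi'^{\otimes i}$. Then their divergence satisfies
$$\chi^2\le e^3\sum_i\frac{3^i}{i!}\|D_i\|^2_{L^2(\nu^i)}.\tag{19}$$
Indeed, the density of a configuration of $i$ points with respect to $\nu^i/i!$ is $E[e^{-\int\Phi d\nu}\Phi^{\otimes i}]\ge e^{-2}2^{-i}$. The difference of the two densities is $\sum_j(-1)^j\int D_{i+j}\,d\nu^j/j!$. By the Cauchy–Schwarz inequality, its squared norm is at most $e\sum_j\|D_{i+j}\|^2/j!$. Summation over $i$ gives (19).

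Apply (19) with the measure $\nu$ of density $\lambda_1\mathsf q(0,0,1)$. For $i\le I$, the moments are given by (20). They do not depend on $\tau$ if $i=1$, or outside a set of measure $O(J^I\lambda)$. On that set, each term of their first two $\tau$-derivatives contains a factor $\partial_\theta\mathsf q=O(\pi)$. For $i>I$, use $\|D_i\|^2\le(8\lambda_1)^i$. Taylor's formula gives
$$\chi^2(L^+_c,\bar L_c)\lesssim\lambda_1^2J^I\lambda\pi\vartheta^2+\lambda_1^{I+1},\qquad\chi^2(\bar L_c,L^0_c)\lesssim\lambda_1^2J^I\lambda\pi\vartheta^4+\lambda_1^{I+1}.$$
A window contains $O(nh^d/\lambda_1)$ sites. Moreover, $\lambda_1J^I\le1$ for large $n$. Since $\pi\lambda\ge1/n$ and $\vartheta\ge1/n$, also $\lambda_1^I\lesssim n^{-6}\le\pi\lambda\vartheta^4$. This proves (17), and hence b). ∎

It remains to construct the priors. For $x=(x_1,\dots,x_i)\in\mathcal K^i$, write
$$R_i^\theta(y)(x)=\bigotimes_{j=1}^i\mu(x_j)\,\mathsf q(u(x_j),v(x_j),\theta),\qquad R_0^\theta=1.$$

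**Lemma 9.** *Under (18), for large $n$, there are discrete probability measures $\Pi_\tau$ on the states, for $\tau\in\{0,\pm\vartheta\}$, with the following property. For each $1\le i\le I$ there are functions $\varsigma_1,\dots,\varsigma_i:\mathcal K^i\to[0,1]$, not depending on $\tau$, such that*
$$\int R_i^{1/(1+\tau)}d\Pi_\tau=\int\bigotimes_{j=1}^i\mu(x_j)\,\mathsf q\Big(u(x_j),v(x_j),\frac{1+\tau\varsigma_j(x)}{1+\tau}\Big)\,d\Pi_0.\tag{20}$$
*All the $\varsigma_j$ equal 1 outside a set of measure $O(J^I2^{-Jd})$. If $i=1$, then $\varsigma_1\equiv1$.*

**Proof of Lemma 9.** *Step 1. Kernels that isolate one point.* Fix $i$. Consider functions of $x\in\mathcal K^i$ and $z,z'\in[-1,1]^d$ of the form
$$\mathsf T(x,z,z')=\sum_\iota c_\iota\Big(\prod_j\phi_{\iota j}(x_j)\Big)f_\iota(z)g_\iota(z'),\qquad|\phi_{\iota j}|,\ \|f_\iota\|_\alpha,\ \|g_\iota\|_\gamma\le1.\tag{21}$$
Let $\|\mathsf T\|_*$ be the infimum of $\sum|c_\iota|$ over such representations. Hölder spaces are algebras, so $\|\mathsf T\mathsf T'\|_*\lesssim\|\mathsf T\|_*\|\mathsf T'\|_*$.

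Let $\chi_0$ be smooth and radially nonincreasing, equal to 1 for $|z|\le\sqrt d$ and to 0 for $|z|\ge2\sqrt d$. Put $\chi_1(z)=\chi_0(z)-\chi_0(2z)\ge0$. Then $\sum_{t\ge0}\chi_1(2^tz)=1$ for $0<|z|\le\sqrt d$. For $j\ne l$ and integers $t\ge0$, define
$$\mathsf e^\upsilon(z)=\begin{cases}\chi_0(2^{t+2}(z-x_j)),&\upsilon\le1,\\ \langle z-x_l,x_j-x_l\rangle/|x_j-x_l|^2,&\upsilon>1,\end{cases}$$
$$\mathsf S_{jlt}=\chi_1(2^t(x_j-x_l))\,\mathsf e^\alpha(z)\,\mathsf e^\gamma(z'),$$
with $\mathsf S_{jlt}=0$ where the first factor vanishes. Where it does not vanish, $\mathsf e^\upsilon(x_j)=1$ and $\mathsf e^\upsilon(x_l)=0$.

For a fixed smooth compactly supported $\Phi$, the Fourier coefficients of $\Phi(2^t\cdot)$ on a fixed large torus satisfy $|c_\omega|\lesssim2^{-td}(1+2^{-t}|\omega|)^{-d-2}$. Hence
$$\sum_\omega|c_\omega|(1+|\omega|)^\upsilon\lesssim2^{t\upsilon},\qquad0\le\upsilon\le1.$$
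Expanding in sines and cosines separates the variables. It follows that $\|\Phi(2^t(x_j-x_l))\|_*\lesssim1$, and that a factor $\mathsf e^\upsilon$ with $\upsilon\le1$ has norm $O(2^{t\upsilon})$.

A factor with $\upsilon>1$ equals $2^t\langle z-x_l,Z/|Z|^2\rangle$, where $Z=2^t(x_j-x_l)$. Its singular part, multiplied by $\chi_1(Z)$, is smooth and compactly supported. Thus in all cases $\|\mathsf S_{jlt}\|_*\lesssim2^{ta}$.

With sums over nonnegative integers $(t_l)_{l\ne j}$ whose total is at most $J$, put
$$\mathsf T_j=\sum\prod_{l\ne j}\mathsf S_{jlt_l},\qquad\varsigma_j=\sum\prod_{l\ne j}\chi_1(2^{t_l}(x_j-x_l)).$$
For $i=1$ both equal 1. In general, $0\le\varsigma_j\le1$ and
$$\|\mathsf T_j\|_*\lesssim J^I2^{Ja},\qquad\mathsf T_j(x,x_l,x_{l'})=\varsigma_j(x)1\{l=l'=j\}.\tag{22}$$
The set $\{\varsigma_j\ne1\}$ has measure $\lesssim\sum_{\sum t_l>J}2^{-d\sum t_l}\lesssim J^I2^{-Jd}$.

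*Step 2. A signed correction.* Fix a state $y$ and $\tau=\pm\vartheta$, and put $\theta=1/(1+\tau)$. The definition of $\mathsf q$ gives
$$\mathsf q(u,v,\theta(1+\tau\varsigma))=\mathsf q(u,v,\theta)+\tau\varsigma(1+u)(1+v)\,\partial_u\partial_v\mathsf q(u,v,\theta).\tag{23}$$
In a representation (21) of $\mathsf T_j$, replace $f_\iota(z)g_\iota(z')$ by differentiation of the state in the directions $f_\iota$ and $g_\iota$. By (22), the resulting operator acts on $\bigotimes_l\mathsf q(u(x_l),v(x_l),\theta)$ as $\ell_1^s\varsigma_j\partial_u\partial_v$ on the $j$th factor alone.

Expand the integrand on the right of (20) by (23), and subtract $R_i^\theta(y)$. The difference is a linear combination of terms
$$\prod_j\phi_j(x_j)\ \partial\Big[\bigotimes_j\mathsf q(u(x_j),v(x_j),\theta)\Big],\qquad|\phi_j|\le1,$$
where $\partial$ is a derivative in $(f,g)$ of order at most $2i$, in directions of norm at most 1 that do not depend on $x$. By (18) and (22), the absolute values of the coefficients sum to $o(1)$, uniformly in $y$.

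The difference is symmetric under permutations of the $i$ points together with their outcomes, and so is each $\partial[\cdots]$. We may therefore replace $\prod_j\phi_j(x_j)$ by its symmetrization,
$$\frac1{i!}\,\partial_{\phi_1}\cdots\partial_{\phi_i}\prod_j\mu(x_j)\Big|_{\mu=0}.$$
Each term is now a mixed derivative of $R_i^\theta$ at $y'=(0,f,g)$. By homogeneity in $\mu$, the same derivative annihilates $R^\theta_{i'}$ for all $i'\ne i$, including $i'=0$.

Let $y_0=(1,0,0)$, and let $z_1,z_2,\dots$ be the at most $3I$ directions of such a derivative. For $i'\le I$, the function
$$(t_0,t_1,\dots)\mapsto R_{i'}^\theta\Big(y_0+t_0(y'-y_0)+\sum_{l\ge1}t_lz_l\Big)$$
is a polynomial of degree at most $3I$. By Lagrange interpolation, its derivative at $(1,0,\dots,0)$ is a fixed linear combination of its values on a fixed grid with $\sum|t_l|\le1/10$. These grid points correspond to states.

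Summing over all terms and over $1\le i\le I$ yields a discrete signed measure $\Sigma_\tau^y$ on the states. It has mass zero, and total variation at most $1/4$ for large $n$. For every $i\le I$, the sum $R_i^\theta(y)+\int R_i^\theta\,d\Sigma_\tau^y$ equals the integrand on the right of (20).

*Step 3. Positivity.* The kernel $\mathsf K(y,\cdot)=|\Sigma^y_\vartheta|+|\Sigma^y_{-\vartheta}|$ has mass at most $1/2$. Let $\Pi_0$ be the normalization of the finite discrete measure $\sum_{j\ge0}\mathsf K^j(y_0,\cdot)$. Then $\Pi_0\mathsf K\le\Pi_0$. Consequently
$$\Pi_\tau=\Pi_0+\int\Sigma_\tau^y\,d\Pi_0(y),\qquad\tau=\pm\vartheta,$$
are probability measures, and they satisfy (20). ∎

**Proof of Corollary 4.** If $\alpha,\gamma\le1$, then $a=s$. If $d\le2$ and $\max(\alpha,\gamma)>1$, then $s>d/2>\rho d$, so the regime is classical. In both cases $r_a=r_s$, and Theorems 1–3 give the first claim. The second terms of $r_a$ and $r_s$ are both geometric means of $(n\pi)^{-\rho}$ and $n^{-s/d}$ with positive weights. The second claim therefore follows from $r_s\lesssim\mathcal R\lesssim r_a$. ∎
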